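\documentclass[reqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\G}{{\mathcal G}}
\newcommand{\Jn}{{\mathcal J}}
\newcommand{\Lam}{{\mathcal L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}

\begin{document}

\title{Sharp bounds and the structure of optimal BIBD-extended designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A block design on $v$ treatments can be enlarged by adjoining the blocks of balanced incomplete block designs (BIBDs). Cakiroglu and Cameron showed that, once enough blocks have been adjoined, regular graph designs (RGDs) are better than other binary designs on the $A$- and $D$-criteria, and that the RGDs whose graphs have the fewest triangles are better than the other RGDs. Their bounds on the concurrence needed are exponential in $v$.

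We replace these bounds by $v^2/8$ (for $v\geq 8$) and by $\min\{\delta,v-\delta\}^3/6$, where $\delta$ is the degree of the graph. For block size $2$, neither constant can be lowered.

We then show that the best designs take shape much earlier. Let $\delta>v/2$, $n=v-\delta$ and $v=an+q$ with $0<q<n$, suppose that $n+q$ is even or $3q\leq 2n$, and let the concurrences be $x$ and $x+1$. There is an absolute constant $C$ such that, if $vx+\delta\geq Cq^2$, then every $A$- or $D$-best regular graph is the join of $a-1$ independent sets of size $n$ and a $q$-regular graph. If $vx+\delta\geq C(n+q^2)$, then the best such joins are optimal among all designs, provided that they are realised by designs, as they always are for block size $2$. This yields explicit families of optimal designs, and proves a conjecture of Bagchi and Cheng on best RGDs for all sufficiently large $v$.

\keywords{$A$-optimality, $D$-optimality, BIBD-extended design, Regular graph design, Triangles in regular graphs, Stability}
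\end{abstract}

\section{Introduction and Preliminaries}\label{intro}

An experimenter who wants to compare $v$ treatments often has to use units that come in $b$ blocks of size $k$, where $2\leq k<v$. A \emph{block design} allocates one treatment to each unit. Under the usual additive model with uncorrelated errors of equal variance, the allocation determines how precisely the treatment contrasts can be estimated, and the aim is to choose it as well as possible. We recall what we need and refer to \cite{BC} for the background.

Let $r_i$ be the number of units receiving treatment $i$, and let $\mathbf N$ be the treatment-block incidence matrix. The design is \emph{binary} if $\mathbf N$ is a $(0,1)$-matrix. Its \emph{Laplacian matrix} is
\[
L=k\diag(r_1,\ldots,r_v)-\mathbf N\mathbf N^T .
\]
This is the Laplacian matrix of a loopless multigraph, whose edge multiplicities are the \emph{concurrences}. Its trace is $bk(k-1)$ for a binary design and at most $bk(k-1)-2$ otherwise. Let $\rho_1,\ldots,\rho_{v-1}$ be its \emph{non-trivial eigenvalues}, that is, those on the orthogonal complement of the all-$1$ vector. A design is \emph{$A$-optimal} in a class if it minimizes $\sum 1/\rho_i$, and \emph{$D$-optimal} if it maximizes $D_L=\prod\rho_i$.

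We will treat both criteria at once. For $t\geq0$ put $R_L(t)=\sum 1/(\rho_i+t)$, and say that $L$ \emph{beats} $L'$ if $R_L(t)<R_{L'}(t)$ for all $t\geq 0$. (For a disconnected competitor $R_{L'}(0)=\infty$; we pass over this trivial comparison in the proofs.) The relation is transitive. Since
\begin{equation}\label{integral}
\log (D_L/D_{L'})=\int_0^\infty \bigl(R_{L'}(t)-R_L(t)\bigr)\,dt,
\end{equation}
a matrix that beats another is strictly better on both criteria.

A binary design with all concurrences equal is a \emph{balanced incomplete block design} (BIBD), and is $A$- and $D$-optimal \cite{Kie}. Adjoining BIBDs of total concurrence $y$ to a design gives a \emph{BIBD-extended} design with Laplacian matrix $L[y]=L+y(vI-J)$, where $J$ is the all-$1$ matrix. A \emph{regular graph design} (RGD) is a binary design with equal replications whose concurrences are all $x$ or $x+1$, for an integer $x\geq0$. The pairs with concurrence $x+1$ form a simple $\delta$-regular graph $\G$. If $A_\G$ is its adjacency matrix, then the Laplacian matrix and the parameters satisfy
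\begin{equation}\label{rgd}
L[x,\G]=(vx+\delta)I-A_\G-xJ,\qquad bk(k-1)=v\bigl((v-1)x+\delta\bigr).
\end{equation}
Extension increases $x$ and leaves $\G$ unchanged. For $k=2$ every matrix $L[x,\G]$ belongs to a design; for larger $k$ this need not be so.

The binary designs that minimize $\tr L^2$ are called \emph{$(M.S)$-optimal}, and we write $\Lam_2(v,b,k)$ for the set of their Laplacian matrices. If RGDs exist, they are exactly the $(M.S)$-optimal designs. John and Mitchell \cite{JM} conjectured that an optimal design is then an RGD, and Cheng \cite{Che92} proved this when $b$ is large. Following Constantine \cite{Con}, Cakiroglu and Cameron \cite{CC} showed that for large $y$ both criteria rank the matrices $L[y]$ lexicographically by the elementary symmetric polynomials of the eigenvalues of $L$. They call this the \emph{stable order}. Among binary designs it first selects $\Lam_2(v,b,k)$. Among RGDs it next selects the graphs with the fewest triangles or, equivalently, with the fewest \emph{V-subgraphs} (induced paths on three vertices) in the complement \cite[Theorem 4.4]{CC}. The values of $y$ and $x$ from which these two steps are shown to be valid are exponential in $v$ \cite[Propositions 2.6 and 4.1]{CC}. The authors expected improvements, noting that $x\geq\delta+1$ was enough in all the cases computed in \cite{Cak}. The explicit optimal designs in \cite{CC} come from paths, cycles and, extending \cite{Che81}, regular complete multipartite graphs.

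More is known about the $D$-criterion for $k=2$ and $x=0$, where the problem is to maximize the number of spanning trees. Petingi and Rodr\'{\i}guez \cite{PR} and Romero and Petingi \cite{RP} obtain optimal simple graphs from graphs with few V-subgraphs and from the trace-minimal graphs of \cite{AFNW}. In terms of $n=v-\delta$, the general bound in \cite[Proposition 30]{RP} requires $v$ to be at least of order $n^5$ before the number of V-subgraphs decides. Write $v=an+q$ with $0\leq q<n$. Recently Chen, Gong, Lu, Tu and Yuan \cite{CGLTY} determined the $(n-1)$-regular graphs with the fewest V-subgraphs when $n+q$ is even or $3q\leq2n$. They consist of $a-1$ copies of $K_n$ and the complement of a triangle-free $q$-regular graph on $n+q$ vertices.

In Section \ref{bounds} we replace the two exponential bounds by a quadratic and a cubic one, with constants that are best possible for RGDs with $k=2$. Below these bounds the stable order can fail, so that knowing the extremal graphs is no longer enough. In Section \ref{stability} we therefore describe the regular graphs with \emph{nearly} the fewest V-subgraphs. We use this in Section \ref{main} to prove our main result, Theorem \ref{structure}. It concerns $a\geq2$ and $q\geq1$, with $n+q$ even or $3q\leq 2n$, and says that the complement of a best graph contains $a-1$ copies of $K_n$ as soon as $vx+\delta\geq Cq^2$. The value of $x$ required is at most linear in $v$, and is zero when $q^2\leq\delta/C$. If $vx+\delta\geq C(n+q^2)$, the comparison extends to all designs, binary or not. As in \cite{CC}, the conclusions for $k\geq3$ are conditional on the existence of the designs.

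\section{Sharp bounds for the stable order and $A$- and $D$-optimality}\label{bounds}

We write $\|\cdot\|$ for the Frobenius norm and $\tau(\G)$ for the number of triangles of $\G$. As in \cite{Che92,Con,PR}, we expand the criteria in power sums of the eigenvalues, but we keep the remainder in closed form. The first such identity is
\begin{equation}\label{second}
\frac{1}{\mu+e}=\frac1\mu-\frac{e}{\mu^2}+\frac{e^2}{\mu^2(\mu+e)} .
\end{equation}

\begin{theorem}\label{level2}
Let $L\in\Lam_2(v,b,k)$, $\bar\rho=bk(k-1)/(v-1)$ and $\sigma^2=\sum(\rho_i-\bar\rho)^2$. Let $L'\notin\Lam_2(v,b,k)$ belong to any design with the same parameters, binary or not. If $vy+\bar\rho\geq(\sigma^2+2)^{3/2}$, then $L[y]$ beats $L'[y]$. This condition holds
\begin{enumerate}
\item for $y\geq v^2/8$, if $L$ belongs to an RGD and $v\geq8$;
\item for $y\geq k^{9/2}v^2$, in all cases.
\end{enumerate}
\end{theorem}

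\begin{proof}
Put $\sigma_1=\sqrt{\sigma^2+2}$ and $\mu=vy+\bar\rho+t\geq\sigma_1^3$. By \eqref{second} with $e=\rho_i-\bar\rho$,
\[
\mu^2R_{L[y]}(t)-(v-1)\mu\leq\frac{\sigma^2}{\mu-\sigma}.
\]
If the competitor is not binary, then $\sum(\rho_i'-\bar\rho)\leq-2$, so the corresponding quantity for $L'$ is at least $2$. This suffices, as $\mu\geq\sigma^2+2>\sigma+\sigma^2/2$. If it is binary, define $\sigma'$ in the same way as $\sigma$. The traces of $L^2$ and $L'^2$ are even, so $\sigma'\geq\sigma_1$. The quantity for $L'$ is then at least $\sigma'^2/(\mu+\sigma')\geq\sigma_1^2/(\mu+\sigma_1)$, and
\[
\sigma_1^2(\mu-\sigma)-\sigma^2(\mu+\sigma_1)=2\mu-\sigma\sigma_1(\sigma+\sigma_1)>0 .
\]
It remains to check the two sufficient conditions.
\begin{enumerate}
\item For an RGD, $\sigma^2=v\delta(v-1-\delta)/(v-1)\leq v(v-1)/4$. Hence $\sigma_1\leq v/2$ for $v\geq8$.
\item Let $L_K$ be the Laplacian matrix of a single binary block $K$, so that $\|L_K\|^2=k^2(k-1)$. By symmetry, $\bar L=\bar\rho(I-J/v)$ is a non-negative combination $\sum w_KL_K$. By Carath\'eodory's theorem for cones we may assume that at most $\binom v2$ weights are non-zero, and traces give $\sum w_K=b$. Take each block $\lfloor w_K\rfloor$ times. Choose the remaining $m<\binom v2$ blocks independently, with probabilities proportional to $w_K-\lfloor w_K\rfloor$. The resulting Laplacian matrix has mean $\bar L$, and its expected squared distance from $\bar L$ is at most $mk^2(k-1)$. Since $L$ minimizes this squared distance, $\sigma_1^2=\|L-\bar L\|^2+2\leq v^2k^3$.\qedhere
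\end{enumerate}
\end{proof}

To compare RGDs it is convenient to pass to the complement $H$ of $\G$. Put
\[
n=v-\delta,\qquad M=I+A_H=J-A_\G,\qquad s_0=vx+\delta,\qquad s=s_0+t .
\]
The matrix $M$ has row sums $n$, so its eigenvalues $\theta_1=n,\theta_2,\ldots,\theta_v$ lie in $[-n,n]$. Also $\tr M=v$ and $\tr M^2=vn$. The non-trivial eigenvalues of $L[x,\G]$ are $s_0+\theta_i$ for $i\geq2$. Expanding $1/(s+\theta)$ to third order gives
\[
s^4\Bigl(R_{L[x,\G]}(t)+\frac1{s+n}\Bigr)=vs^3-vs^2+vns+\Phi_s(H),
\]
where
\begin{equation}\label{Phi}
\Phi_s(H)=-\tr M^3+\sum_{i=1}^vf(\theta_i),\qquad f(\theta)=\frac{\theta^4}{s+\theta}.
\end{equation}
Thus $L[x,\G]$ beats $L[x,\G']$ if and only if the complements satisfy $\Phi_s(H)<\Phi_s(H')$ for all $s\geq s_0$. In that case we also say that $H$ beats $H'$.

\begin{theorem}\label{level3}
Let $\G$ and $\G'$ be $\delta$-regular graphs on $v$ vertices with $\tau(\G)<\tau(\G')$, and let $h=\min\{\delta,v-\delta\}$. If $x\geq h^3/6$, then $L[x,\G]$ beats $L[x,\G']$.
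\end{theorem}

\begin{proof}
For $i\geq2$ the numbers $-\theta_i$ are the non-trivial eigenvalues of $A_\G$. Hence $|\theta_i|\leq h$, $s+\theta_i\geq vx$ and $\tr M^3=n^3+\delta^3-6\tau(\G)$. Since $\sum_{i\geq2}\theta_i^2=\delta n<hv$, we have $\sum_{i\geq2}f(\theta_i)<h^3/x\leq6$. The corresponding sum for $\G'$ is non-negative, and the statement follows from \eqref{Phi}.
\end{proof}

The constants $1/8$ and $1/6$ cannot be lowered, and the orders of magnitude are also right for the $D$-criterion alone.

\begin{proposition}\label{sharp}
Let $k=2$ and $\kappa>0$.
\begin{enumerate}
\item If $\kappa<1/8$ (respectively $\kappa<1/12$), then for all large even $v$ and $y=\lfloor\kappa v^2\rfloor$ the extension of some RGD is worse on the $A$-criterion (respectively the $D$-criterion) than that of a binary design with the same parameters which is not an RGD.
\item If $\kappa<1/6$ (respectively $\kappa<1/8$), then there are $\delta$-regular graphs $\G$ and $\G'$, with $\delta$ arbitrarily large and $v/\delta\geq2$ fixed, such that $\tau(\G)=0$, $\tau(\G')=1$, and $L[x,\G]$ is worse than $L[x,\G']$ on the $A$-criterion (respectively the $D$-criterion) for $x=\lfloor\kappa\delta^3\rfloor$.
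\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that two matrices have non-trivial eigenvalues $\mu+e_i$ and $\mu+e_i'$ with $|e_i|,|e_i'|<\mu$, and put $p_j=\sum e_i'^j-\sum e_i^j$. Their values $R,R'$ at $t=0$ and their $D$-values satisfy
\[
R'-R=\sum_{j\geq1}\frac{(-1)^jp_j}{\mu^{j+1}},\qquad \log\frac{D}{D'}=\sum_{j\geq1}\frac{(-1)^jp_j}{j\mu^{j}} .
\]
In both examples $\sum e_i^2$ and $\sum e_i'^2$ are at most $v^2$, so that $|p_j|\leq2v^j$ for $j\geq2$.
\begin{enumerate}
\item Let $v=2m$ and $\mu=vy+m-1$. For the RGD take two disjoint copies of $K_m$. For the competitor take $K_{m,m}$ minus a perfect matching $\{u_iw_i\}$, and replace the edge $u_1w_2$ by $u_1w_1$. Then $p_1=0$, $p_2=2$ and $p_3=12\binom m3+6\sim v^3/4$. Hence
\[
\mu^3(R'-R)\to2-\frac1{4\kappa},\qquad \mu^2\log\frac D{D'}\to1-\frac1{12\kappa}.
\]
\item Fix $m\geq2$ and an $m$-regular graph of girth at least $5$, on $g$ vertices say. Replace each vertex by $l$ independent vertices and each edge by $K_{l,l}$, and take $2m$ disjoint copies of the result. This graph is triangle-free, with $\delta=ml$ and $v=2g\delta$, and has $v\delta^3(2m-1)/m^2$ closed walks of length $4$. In three of the copies delete the edges of a path $w_iu_iw_i'$, where $i\in\mathbb Z_3$, and add the edges $u_iu_{i+1}$ and $w_iw'_{i+1}$. The new graph $\G'$ is $\delta$-regular, its only triangle is $u_0u_1u_2$, and the number of closed $4$-walks has changed by $O(\delta^2)$. Let $\G$ consist of $g$ copies of $K_{\delta,\delta}$; it has $v\delta^3$ closed $4$-walks. With $\mu=vx+\delta$ and $l\to\infty$ we have $p_1=p_2=0$, $p_3=-6$ and $p_4\sim-(1-1/m)^2v\delta^3$. Hence
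\[
\mu^4(R'-R)\to6-\frac{(1-1/m)^2}{\kappa},\qquad \mu^3\log\frac D{D'}\to2-\frac{(1-1/m)^2}{4\kappa},
\]
and it remains to choose $m$ large.\qedhere
\end{enumerate}
\end{proof}

In particular, the bound $\delta+1$ observed for small graphs in \cite{Cak} does not hold in general.

\section{Regular graphs with few V-subgraphs}\label{stability}

From now on $v\delta$ is even and
\[
v=an+q,\qquad a\geq2,\qquad 1\leq q<n,\qquad c=n-q,\qquad \nu=n+q .
\]
Then $\delta\geq\nu$, and the numbers $v(n-1)$, $\nu(n-1)$ and $\nu q$ are even. We fix $\alpha=10^{-6}$ and $\eta=\alpha^3$. All constants implied by $O(\cdot)$ are absolute.

Let $H$ be an $(n-1)$-regular graph on a set $X$ of $v$ vertices, so that every closed neighbourhood $N[u]$ has $n$ elements. We call $H$ \emph{standard} if $a-1$ of its components are copies of $K_n$. Equivalently, its complement is the join $\Jn(B)$ of $a-1$ independent sets of size $n$ and a $q$-regular graph $B$ on $\nu$ vertices. (The \emph{join} is the disjoint union together with all edges between different constituents.) The eigenvalues of $M$ are then $n$ with multiplicity $a$, the negatives of the $\nu-1$ non-trivial eigenvalues of $A_B$, and $(a-1)(n-1)$ further zeros.

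For $S\subseteq X$, let $\omega(S)$ be the number of ordered triples from $S$ whose entries are pairwise equal or adjacent; we simply call these \emph{triples}. Thus $\omega(X)=\tr M^3=v+3v(n-1)+6\tau(H)$. Define
\[
F(jn+p)=jn^3+p^3\quad(0\leq p<n),\qquad \Delta(S)=F(|S|)-\omega(S),\qquad\Delta=\Delta(X).
\]
Twice the number of V-subgraphs of $H$ is
\begin{equation}\label{V}
V=\sum_{u}\sum_{w\in N[u]}|N[u]\setminus N[w]|=n^2v-\omega(X)=\sum_i\theta_i^2(n-\theta_i)=V_0+\Delta,
\end{equation}
where $V_0=q(n^2-q^2)$.

Suppose that $|S|=n+p$, where $p$ may be negative, and let $e_u=|N[u]\setminus S|$. The complement $B$ of the subgraph induced on $S$ has degrees $p+e_u$. Expanding $\tr(J-A_B)^3$ gives $|S|^3-3\sum(p+e_u)(n-e_u)-6\tau(B)$, which is a form of Goodman's identity. Therefore
\begin{equation}\label{goodman}
\omega(S)=n^3+p^3-3\sum_{u\in S}e_u(n-p-e_u)-6\tau(B).
\end{equation}
In particular, a standard graph has $\Delta=6\tau(B)$.

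We say that $H$ is \emph{$m$-close} if there are disjoint $n$-sets $Q_1,\ldots,Q_{a-1}$ such that exactly $m$ non-adjacent pairs lie within one of these sets. A $0$-close graph is standard. We first show that a close graph can be improved.

\begin{lemma}\label{repair}
Consider a graph on at least $n$ vertices with maximum degree at most $n-1$, whose deficiency $\sum_u(n-1-\deg u)$ is $2j$. It can be made $(n-1)$-regular in $j$ steps without exceeding degree $n-1$. Each step either adds an edge, or deletes an edge $zw$ and then adds two edges $uz$ and $u'w$.
\end{lemma}

\begin{proof}
If two deficient vertices are non-adjacent, join them. Otherwise the deficient vertices form a clique. Choose two of them, $u$ and $u'$, allowing $u=u'$ if this vertex has deficiency at least $2$. There is a vertex $z\notin N[u]$, and it is not deficient. As $|N[u']|\leq n-1$ and $u\in N[u']\setminus N[z]$, the set $N[z]\setminus N[u']$ has at least two elements. Take $w\neq z$ in this set and perform a step of the second kind. In either case the deficiency drops by $2$.
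\end{proof}

\begin{lemma}\label{exchange}
If $H$ is $m$-close with $1\leq m\leq c/10$, and $s_0c>40n^2$, then some standard graph beats $H$.
\end{lemma}

\begin{proof}
Let $S$ be the set of the $\nu$ vertices outside $Q_1,\ldots,Q_{a-1}$. By regularity, at most $2m$ edges join different sets among $S,Q_1,\ldots,Q_{a-1}$. Delete them. Every triangle destroyed contains two of these edges, so at most $2m^2$ triangles are lost. Next add the $m$ missing edges inside the $Q_i$, one at a time. Each creates at least $n-1-m$ triangles.

The graph on $S$ now has even deficiency at most $2m$, and we apply Lemma \ref{repair} to it. Deleting $zw$ destroys at most $n-2$ triangles. After this deletion, $u$ and $z$ have at least $2(n-1)-(2m+1)-(\nu-2)=c-2m-1$ common neighbours. So each step has a net loss of at most $q+2m-1$ triangles. We obtain a standard graph $H'$, differing from $H$ in at most $6m$ edges, with
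\[
\tau(H')-\tau(H)\geq-2m^2+m(n-1-m)-m(q+2m-1)=m(c-5m)\geq mc/2 .
\]

Let $M'=I+A_{H'}$. A product of $j-1$ factors, each $M$ or $M'$, has entries at most $n^{j-2}$. Telescoping gives $|\tr M^j-\tr M'^j|\leq12mjn^{j-2}$. We have $s\geq s_0>2n$ and $\sum_if(\theta_i)=\sum_{j\geq4}(-1)^js^{3-j}\tr M^j$, so
\[
\Phi_s(H)-\Phi_s(H')\geq3mc-\frac{12mn^2}{s}\sum_{j\geq4}j2^{4-j}=3mc-\frac{120mn^2}s>0.\qedhere
\]
\end{proof}

\subsection{The case $q\geq\eta n$}

For $u\in S\subseteq X$ put $d_u=|N[u]\cap S|$ and
\[
\ell_S(u)=F(|S|)-d_u^3-\omega(S\setminus N[u]).
\]
If $|S|\equiv p\pmod n$ with $0\leq p<n$, then the definition of $F$ gives
\begin{equation}\label{loss}
\ell_S(u)=\Delta(S\setminus N[u])+
\begin{cases}
3pd_u(p-d_u)&\text{if }d_u\leq p,\\
3(n+p)(d_u-p)(n-d_u)&\text{if }d_u\geq p.
\end{cases}
\end{equation}
The next lemma is the counting argument by which Chao and Dong \cite{CD} reproved Chase's theorem \cite{Cha} on triangles in graphs of bounded degree. We state it for triples with repeated entries allowed.

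\begin{lemma}\label{average}
For non-empty $S\subseteq X$, the average of $\ell_S(u)$ over $u\in S$ is at most $\Delta(S)$. All the numbers $\Delta(S)$ and $\ell_S(u)$ are non-negative.
\end{lemma}

\begin{proof}
With the sums on the right taken over $(u,i,j,l)\in S^4$,
\begin{align*}
\sum_{u\in S}\bigl(\omega(S)-\omega(S\setminus N[u])\bigr)
&=\sum M_{ij}M_{jl}M_{li}\bigl[1-(1-M_{ui})(1-M_{uj})(1-M_{ul})\bigr]\\
&=\sum M_{ui}M_{uj}M_{ul}\bigl[1-(1-M_{ij})(1-M_{jl})(1-M_{li})\bigr].
\end{align*}
Indeed, on expanding, each line is three times the sum for a triangle with a pendant edge, minus three times the sum for $K_4$ less an edge, plus the sum for $K_4$. The last line is at most $\sum d_u^3$, which proves the first statement. The second follows from \eqref{loss} by induction on $|S|$.
\end{proof}

\begin{proposition}\label{large}
If $q\geq\eta n$ and $\Delta\leq\eta^3nc/40$, then $H$ is $m$-close for some $m\leq\Delta/n$.
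\end{proposition}

\begin{proof}
An $n$-set $Q$ containing $m$ non-adjacent pairs has $\omega(Q)\leq n^3-2mn$. Exactly $2m$ edges leave it, so at most $6\bigl(2m+\binom{2m}2\bigr)\leq18m^2$ triples meet both $Q$ and $X\setminus Q$. Call $Q$ \emph{tight} if $m\leq n/18$. For a tight set $Q\subseteq S$ we obtain
\[
0\leq\Delta(S\setminus Q)\leq\Delta(S)-mn .
\]
It therefore suffices to show that every $S$ with $|S|\equiv q\pmod n$, $|S|\geq2n+q$ and $\Delta(S)\leq\Delta$ contains a tight set: we can then remove $a-1$ tight sets from $X$ in turn.

Let $S$ be a smallest counterexample, and put $\gamma=\eta^2nc$. Then $\gamma\leq\min\{q^2,nc,n^2/9\}$ and $\Delta\leq\eta\gamma/40$.

First, every non-empty $U\subseteq S$ with $|U|$ divisible by $n$ has $\Delta(U)\geq\gamma$. For $|U|=n$ this holds because $U$ is not tight. For larger $U$ we use Lemma \ref{average} and \eqref{loss}. A vertex with $d_u<n$ has $\ell_U(u)\geq3n(n-1)\geq\gamma$, and one with $d_u=n$ has $\ell_U(u)\geq\gamma$ by induction.

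Next let $U\subseteq S$ with $|U|\equiv q\pmod n$ and $|U|>n$. Call $u\in U$ \emph{exposed in $U$} if $N[u]\not\subseteq U$. Such a vertex has $\ell_U(u)\geq\gamma$. For $d_u=q$ this follows from the previous paragraph. For $d_u<q$ the last term of \eqref{loss} is at least $3q(q-1)\geq q^2$, and for $q<d_u<n$ it is at least $3n(c-1)\geq nc$. By Lemma \ref{average}, at most $|U|\Delta(U)/\gamma$ vertices are exposed in $U$.

Some $u\in S$ has $\ell_S(u)\leq\Delta<\gamma$. Then $N[u]\subseteq S$ and $\Delta(S\setminus N[u])\leq\Delta$, so minimality gives $|S|=2n+q$. Call $u\in S$ \emph{good} if $\ell_S(u)\leq4\Delta$. Fewer than $3n/4$ vertices of $S$ are not good. If $u$ is good, then $N[u]\subseteq S$, and the set $U_u=S\setminus N[u]$ has $n+q$ elements, of which at most $8n\Delta/\gamma\leq q/5$ are exposed in it.

Choose a good $u$, and then a good $w\in U_u$ that is not exposed in $U_u$. The set $U_u\cap U_w=U_u\setminus N[w]$ has $q$ elements, so one of them, $z$, is exposed neither in $U_u$ nor in $U_w$. Then $N[z]\subseteq U_u\cap U_w$, which contradicts $q<n$.
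\end{proof}

\subsection{The case $q<\eta n$}

Here $s_0$ may be only slightly larger than $n$, and we have to estimate both terms of \eqref{Phi}. Let $\beta=3q(q-1)$ if $q$ is even, and $\beta=3q(q-1)+1$ if $q$ is odd. Then $q^2\leq\beta\leq3q^2$.

\begin{lemma}\label{model}
If $q<\eta n$, then there is a triangle-free $q$-regular graph $B$ on $\nu$ vertices with $\tr A_B^4\leq\nu\beta+O(q^4)$.
\end{lemma}

\begin{proof}
Let $T$ be the set of integers strictly between $\nu/3$ and $\nu/2$, so that $|T|\geq\nu/7$. Choose $\lfloor q/2\rfloor$ distinct elements of $T$ uniformly at random. Let $\Sigma\subseteq\mathbb Z_\nu$ consist of these, their negatives and, if $q$ is odd, the element $\nu/2$. No three elements of $\Sigma$ sum to zero, so the Cayley graph $B$ of $\Sigma$ is triangle-free. Moreover, $\tr A_B^4$ is $\nu$ times the number of quadruples in $\Sigma^4$ with sum zero.

By inclusion and exclusion, exactly $\beta$ quadruples split into two pairs with sum zero. Consider any other zero-sum quadruple with entries in $\pm T$ or equal to $\nu/2$. It involves $j$ elements of $T$ up to sign, where $1\leq j\leq4$. These satisfy a linear congruence whose coefficients are not all zero and are at most $4$ in absolute value. There are thus $O(\nu^{j-1})$ such quadruples, and each lies in $\Sigma^4$ with probability $O((q/\nu)^j)$. The expected number of them in $\Sigma^4$ is $O(q^4/\nu)$.
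\end{proof}

\begin{proposition}\label{small}
Suppose that $q<\eta n$ and $V\leq3\eta n^3$. Then either $H$ is $m$-close for some $m\leq14q^2/n$, or
\begin{equation}\label{lower}
\Phi_s(H)\geq af(n)-F(v)+\beta-\frac{q^2}9+\frac{n^2q^2}{4s^2}\qquad\text{for all }s\geq\delta .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: a partition.} The function $\dist(u,w)=|N[u]\setminus N[w]|$ is symmetric and satisfies the triangle inequality. Call $u$ \emph{typical} if $\sum_{w\in N[u]}\dist(u,w)\leq\alpha^2n^2$. By \eqref{V}, at most $3\alpha n$ vertices are atypical. If $u$ is typical, all but at most $\alpha n$ members of $N[u]$ are within distance $\alpha n$ of $u$. So if $u$ and $w$ are typical and $|N[u]\cap N[w]|>2\alpha n$, then $\dist(u,w)\leq2\alpha n$. It follows that being at distance at most $2\alpha n$ is an equivalence relation on the typical vertices, and that inequivalent ones are at distance at least $(1-2\alpha)n$. The class of $u$ contains at least $(1-4\alpha)n$ members of $N[u]$. It has at most $n/(1-2\alpha)$ elements, because $\sum_w|N[u]\cap N[w]|=n^2$.

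Distribute the atypical vertices among the classes so that as few edges as possible join different classes. This gives a partition of $X$ into parts $P_j$ of sizes $n+q_j$ with $|q_j|\leq6\alpha n$. Let $d_j(u)=|N[u]\cap P_j|$, let $e_u$ be the number of neighbours of $u$ outside its own part, and put
\[
E=\sum_ue_u,\qquad Z_u=n^2-\sum_jd_j(u)^2,\qquad Z=\sum_uZ_u .
\]
A typical vertex has $e_u\leq4\alpha n$. Together with the choice of the partition, this gives $d_j(u)\leq n-e_u$ for all $u$ and $j$. Hence $Z_u\geq ne_u$. Also $Z_u\geq n^2-(n-e_u)^2-e_u^2=2e_u(n-e_u)$.

Call $u$ \emph{heavy} if $e_u>n/1000$, and \emph{light} otherwise. Heavy vertices are atypical, so a heavy vertex $u$ has at most $3\alpha n\leq0.003e_u$ heavy neighbours. The light vertices therefore contribute at least $0.997$ times as much to $E$ as the heavy ones, and so at least $0.499E$. A light vertex has $Z_u\geq1.998ne_u$, whence
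\begin{equation}\label{ZE}
Z\geq1.49\,nE .
\end{equation}

\emph{Step 2: counting triples.} By \eqref{goodman}, the number of triples lying in a single part is at most
\[
\sum_j(n^3+q_j^3)-3\sum_ue_u(n-e_u)+18\alpha nE .
\]
At most $3\sum_u\sum_{j:\,u\notin P_j}d_j(u)^2$ triples meet exactly two parts. Of those meeting three parts, at most $3\sum_{u\text{ light}}e_u^2\leq0.003nE$ contain a light vertex, and at most $3\alpha nE$ do not. Since $e_u(n-e_u)-\sum_{j:\,u\notin P_j}d_j(u)^2=Z_u-ne_u$, we obtain with \eqref{ZE}
\begin{equation}\label{count}
\omega(X)\leq\sum_j(n^3+q_j^3)-3Z+3.005\,nE\leq\sum_j(n^3+q_j^3)-0.98Z .
\end{equation}

\emph{Step 3: the sizes of the parts.} Treating edges with an atypical end separately and using \eqref{V} for the others, we find
\[
E\leq6\alpha n^2+\frac{V}{(1-2\alpha)n}\leq7\alpha n^2 .
\]
Let $q^+$ be the sum of the positive $q_j$, and $-q^-$ the sum of the negative ones. Every $u\in P_j$ has $e_u\geq-q_j$, so $q^-\leq2E/n\leq14\alpha n$. By \eqref{count}, $V\geq\sum q_j(n^2-q_j^2)\geq n^2(q^+/2-q^-)$, so $q^+\leq30\alpha n$. As $q^+-q^-\equiv q\pmod n$, it follows that $q^+-q^-=q$ and that there are exactly $a$ parts. Moreover,
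\begin{equation}\label{cubes}
\sum_jq_j^3\leq(q^+)^3\leq q^3+3(q^+)^2q^-\leq q^3+5400\alpha^2nE\leq q^3+0.01Z .
\end{equation}

\emph{Step 4: the eigenvalues.} Order the $\theta_i$ by decreasing absolute value. Apply Ky Fan's maximum principle to $M^2$ and the normalized characteristic vectors of the parts. Since $\sum_ud_j(u)=n|P_j|$, this gives
\[
\sum_{i\leq a}(n^2-\theta_i^2)\leq\sum_j\frac1{|P_j|}\sum_ud_j(u)\bigl(n-d_j(u)\bigr)\leq\frac{1.01Z}n .
\]
Let $s\geq\delta$, so that $s>n$ and $v\leq2s$. For $0\leq\theta\leq n$, the derivative of $f(\theta)$ with respect to $\theta^2$ is $\theta^2(4s+3\theta)/(2(s+\theta)^2)$. This decreases with $s$, and so is at most $7\theta/8\leq7n/8$. Since $f(\theta_i)\geq f(|\theta_i|)$, we get
\[
\sum_{i\leq a}f(\theta_i)\geq af(n)-0.89Z .
\]
The remaining eigenvalues satisfy $\sum_{i>a}\theta_i^2\geq vn-an^2=qn$. By the Cauchy--Schwarz inequality, $\sum_{i>a}f(\theta_i)\geq q^2n^2/(v(s+n))\geq q^2n^2/(4s^2)$. Combining these estimates with \eqref{count},
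\[
\Phi_s(H)\geq af(n)-F(v)+\Bigl(q^3-\sum_jq_j^3+0.09Z\Bigr)+\frac{n^2q^2}{4s^2}.
\]

If $Z\geq40q^2$, then by \eqref{cubes} the bracket is at least $0.08Z>\beta$, and \eqref{lower} holds. Otherwise $E\leq28q^2/n<n/2$ by \eqref{ZE}, so $q^-=0$. If now two of the $q_j$ are positive, then $q\geq2$ and the bracket is at least $q^3-(q-1)^3-1=3q(q-1)\geq\beta-q^2/9$, so \eqref{lower} holds again. If only one is positive, then $a-1$ parts have size $n$, and they contain at most $E/2\leq14q^2/n$ non-adjacent pairs.
\end{proof}

\section{$A$- and $D$-optimal BIBD-extended RGDs with $\delta>v/2$}\label{main}

We keep the notation of Section \ref{stability}. The next lemma deals with competitors that are not RGDs. Statements of this kind go back to \cite{CMW,Che92} for a large number of blocks. For spanning trees of simple graphs, see \cite{PR} and the recent preprint \cite{AR}.

\begin{lemma}\label{regularise}
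There is an absolute constant $C_0$ with the following property. Let $s_0=vx+\delta\geq C_0n$, and let $L'$ be the Laplacian matrix of a loopless multigraph on $v$ vertices with $\tr L'\leq v((v-1)x+\delta)$. Then there is a $\delta$-regular graph $\G$ such that $L[x,\G]$ equals or beats $L'$.
\end{lemma}

\begin{proof}
Adding an edge does not increase $R_{L'}(t)$, and decreases it strictly whenever the new value is finite. So we may assume that $\tr L'=v((v-1)x+\delta)$. The symmetric integer matrix $M'=L'-s_0I+(x+1)J$ then has row sums $n$ and trace $v$, and $R_{L'}(t)+1/(s+n)=\tr(sI+M')^{-1}$. Put
\[
\Gamma=\tr M'^2-vn=\sum_i(M'_{ii}-1)^2+\sum_{i\neq j}M'_{ij}(M'_{ij}-1).
\]
If $\Gamma=0$, then $L'$ has the form $L[x,\G]$. Suppose that $\Gamma>0$.

Replace the diagonal entries of $M'$ by $1$, and each other entry by the nearer of $0$ and $1$. The squares of the changes sum to at most $\Gamma$, and so do their absolute values. The degrees of the resulting graph therefore differ from $n-1$ by at most $\Gamma$ in total. After deleting at most $\Gamma$ edges, the maximum degree is at most $n-1$ and the deficiency is even and at most $3\Gamma$. Lemma \ref{repair} now gives an $(n-1)$-regular graph $H$, not depending on $s$. The integer matrix $Y=M'-M$ satisfies
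\[
\tr Y=0,\qquad \sum_{i,j}|Y_{ij}|\leq\|Y\|^2=O(\Gamma),\qquad 2\tr(YM)+\|Y\|^2=\Gamma .
\]

We may assume that $C_0\geq2$. The matrices $G=(sI+M)^{-1}$ and $G'=(sI+M')^{-1}$ are positive definite, and $G'=G-GYG+GYG'YG$. The entries of $M^j$ are at most $n^{j-1}$, so $G^2$ differs from $s^{-2}I-2s^{-3}M$ by $O(n/s^4)$ in each entry. Hence
\begin{align*}
-s^3\tr(GYG)&=2\tr(YM)+O(n\Gamma/s),\\
s^3\tr(GYG'YG)&\geq\frac{s^3\|Y\|^2}{(s+n)^2(s+n+\|Y\|)}\geq\|Y\|^2\Bigl(1-\frac{3n+\|Y\|}s\Bigr).
\end{align*}
Adding these gives $s^3(\tr G'-\tr G)\geq\Gamma-O\bigl(\Gamma(n+\sqrt\Gamma)/s\bigr)$. So there is an absolute $\varepsilon\in(0,1)$ such that $\tr G'>\tr G$ whenever $n\leq\varepsilon s$ and $\sqrt\Gamma\leq\varepsilon s$.

If instead $\sqrt\Gamma>\varepsilon s$, then $\|M'\|>\varepsilon s$. By \eqref{second} and $v\leq s+n$,
\[
s^2\tr G'-vs+v\geq\frac{\|M'\|^2}{s+\|M'\|}\geq\frac{\varepsilon^2s}2,\qquad
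s^2\tr G-vs+v\leq\frac{vn}{s-n}\leq3n .
\]
Thus with $C_0=7/\varepsilon^2$ we have $\tr G'>\tr G$ for all $s\geq s_0$, and we take $\G$ to be the complement of $H$.
\end{proof}

\begin{theorem}\label{structure}
There is an absolute constant $C$ such that the following holds. Let $v\delta$ be even, $n=v-\delta$ and $v=an+q$, where $a\geq2$ and $1\leq q<n$. Suppose that $n+q$ is even or $3q\leq2n$. Let $x\geq0$ be an integer, and let $B$ range over the $q$-regular graphs on $n+q$ vertices.
\begin{enumerate}
\item If $vx+\delta\geq Cq^2$, then for every $\delta$-regular graph $\G$ on $v$ vertices, $L[x,\G]$ either has the form $L[x,\Jn(B)]$ or is beaten by a matrix of this form.
\item If $vx+\delta\geq C(n+q^2)$, then the same is true of the Laplacian matrix of every design, binary or not, with $bk(k-1)=v((v-1)x+\delta)$.
\end{enumerate}
Consequently, suppose that $B$ minimizes $\tr((vx+\delta)I-A_B)^{-1}$ (respectively maximizes $\det((vx+\delta)I-A_B)$), and that a design with Laplacian matrix $L[x,\Jn(B)]$ and the parameters \eqref{rgd} exists, as is always the case for $k=2$. Then this design is $A$-optimal (respectively $D$-optimal), among RGDs in case 1 and among all designs in case 2, and every optimal design in that class arises in this way.
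\end{theorem}

\begin{proof}
There is a triangle-free $q$-regular graph $B_0$ on $\nu$ vertices. For even $\nu$ we take a bipartite one. For odd $\nu$, there is a triangle-free regular graph of degree $2\lfloor\nu/5\rfloor$ on $\nu$ vertices \cite[Theorem 8]{CJK}. As $q$ is even and $q\leq2\nu/5$, we can reduce its degree to $q$ by Petersen's $2$-factor theorem. If $q<\eta n$, we take $B_0$ from Lemma \ref{model} instead. Let $H_0$ be the complement of $\Jn(B_0)$.

For the first statement, suppose that $H$ is not standard and that no standard graph beats it. Using $\sum\theta_i^2=vn$, we can rewrite \eqref{Phi} as
\[
\Phi_s(H)=-\frac{svn^2}{s+n}+\frac{s^2}{s+n}\sum_i\frac{\theta_i^2(n-\theta_i)}{s+\theta_i}.
\]
By \eqref{V}, the last sum is at least $(V_0+\Delta)/(s+n)$. For $H_0$ it is at most $V_0/(s-q)$, because the eigenvalues other than $n$ lie in $[-q,q]$. Since $H_0$ does not beat $H$, we conclude that
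\begin{equation}\label{crude}
\Delta\,(s_0-q)\leq(n+q)V_0 .
\end{equation}

Suppose first that $q\geq\eta n$. We have $s_0\geq2q$ and $(n+q)V_0\leq4n^3c$, so \eqref{crude} gives $\Delta\leq8n^3c/s_0\leq8nc/(C\eta^2)$. For large $C$, Proposition \ref{large} shows that $H$ is $m$-close with $m\leq c/10$. Here $m\geq1$, as $H$ is not standard. Also $s_0c\geq C\eta^2n^2>40n^2$, so Lemma \ref{exchange} gives a contradiction.

Now suppose that $q<\eta n$. Since $s_0-q\geq n$, \eqref{crude} gives $V\leq3V_0\leq3\eta n^3$, and Proposition \ref{small} applies. Let $s\geq s_0$ and $\xi=n/s\leq1$. By Lemma \ref{model},
\[
\Phi_s(H_0)-af(n)+F(v)\leq\frac{\tr A_{B_0}^4}{s-q}\leq1.001\,\xi\beta+O(q^4/s).
\]
If \eqref{lower} held, then from $q^2\leq\beta\leq3q^2$ and $s\geq Cq^2$ we would get
\[
\Phi_s(H)-\Phi_s(H_0)\geq q^2\Bigl(1-\xi+\frac{\xi^2}4-\frac19-0.003\Bigr)-O\Bigl(\frac{q^4}s\Bigr)\geq\frac{q^2}8-O\Bigl(\frac{q^2}C\Bigr).
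\]
For large $C$ this is positive for all $s\geq s_0$, which is impossible. So $H$ is $m$-close with $1\leq m\leq14q^2/n\leq c/10$. In particular $q^2\geq n/14$, and so $s_0c\geq Cn^2/28>40n^2$. Again Lemma \ref{exchange} gives a contradiction.

The second statement follows from the first and Lemma \ref{regularise}, if we take $C\geq C_0$. Finally, the only non-trivial eigenvalues of $L[x,\Jn(B)]$ that depend on $B$ are the numbers $s_0-\psi$, where $\psi$ is a non-trivial eigenvalue of $A_B$. This gives the last statement.
\end{proof}

The condition in the second part holds whenever $x\geq C(1+q^2/v)$. The constant $C$ given by the proof is very large, and for small designs the explicit bounds of Section \ref{bounds} are the useful ones. We do not know whether the term $q^2$ is necessary.

The assumption that $n+q$ is even or $3q\leq2n$ cannot simply be omitted. Let $n$ be odd and large, and let $v=3n-3$, so that $q=n-3$. Three copies of $K_{n-1}$ joined by a perfect matching form a graph with $\Delta=9n-15$. On the other hand, a regular graph of odd order $\nu$ and degree above $2\lfloor\nu/5\rfloor$ has at least $\nu^2/300$ triangles \cite[Theorem 3]{CJK}, so every standard graph has $\Delta\geq\nu^2/50$. By Theorem \ref{level3}, the first graph beats all standard graphs for $x\geq n^3/6$.

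In several cases the best graph $B$ can be named, and the same design is then optimal on both criteria. Related results for the limiting lexicographic order are in \cite{AFNW}. For that order, the case $a=q=2$ is due to Saegusa (see \cite[Proposition 22]{RP}).

\begin{corollary}\label{families}
The constant $C$ can be chosen so that the following holds. With the notation of Theorem \ref{structure}, let the graph $B$ on $n+q$ vertices be
\begin{enumerate}
\item a perfect matching, where $q=1$;
\item a cycle, where $q=2$;
\item the incidence graph of a projective plane of order $q-1$; or
\item the incidence graph of a symmetric BIBD with block size $q\geq3n/4$.
\end{enumerate}
Then any RGD with Laplacian matrix $L[x,\Jn(B)]$ is $A$- and $D$-optimal among RGDs if $vx+\delta\geq Cq^2$, and among all designs with the same $v$, $b$ and $k$ if $vx+\delta\geq C(n+q^2)$.
\end{corollary}

\begin{proof}
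In each case $n+q$ is even or $3q\leq2n$. By Theorem \ref{structure} and \eqref{integral}, it suffices to show that $\tr(sI-A_B)^{-1}\leq\tr(sI-A_{B'})^{-1}$ for all $s\geq s_0$ and every $q$-regular graph $B'$ on $\nu$ vertices. For $q=1$ there is only one such graph.

For $q=2$, write $s=\zeta+\zeta^{-1}$ with $\zeta>1$. A cycle of length $l$ has characteristic polynomial $\zeta^l+\zeta^{-l}-2$. Taking the logarithmic derivative, we see that each of its vertices contributes $(\zeta-\zeta^{-1})^{-1}(\zeta^l+1)/(\zeta^l-1)$ to the trace. This decreases with $l$.

In the last two cases we use polynomial interpolation, as in linear programming bounds for energy \cite{CK}. The eigenvalues of $A_B$ are $q$ and $-q$, once each, and $\pm\sqrt\kappa$, where $\kappa\leq q$ is the order of the design. Let $\pi(\psi)=(\psi+q)(\psi^2-\kappa)^2$. Then
\[
\frac{\pi(s)}{s-\psi}=\psi^4+(s+q)\psi^3+(\text{a quadratic in }\psi)+\frac{\pi(\psi)}{s-\psi}.
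\]
The last term is non-negative on $[-q,q]$ and vanishes at the non-trivial eigenvalues of $A_B$. Writing $\tau=\tau(B')$, it therefore suffices to prove
\begin{equation}\label{four}
\tr A_{B'}^4-\tr A_B^4+6(s+q)\tau\geq0 .
\end{equation}
For a projective plane, $B$ has no $4$-cycle and so minimizes $\tr A_B^4$, which gives \eqref{four}.

In the last case $q\geq3\nu/7$. By the theorem of Andr\'asfai, Erd\H{o}s and S\'os \cite{AES}, a triangle-free graph whose minimum degree exceeds two fifths of its order is bipartite. If $\tau=0$, then $-q$ is thus an eigenvalue of $A_{B'}$, and \eqref{four} follows from the Cauchy--Schwarz inequality applied to the squares of the remaining $\nu-2$ non-trivial eigenvalues.

Suppose that $\tau>0$. The numbers of triangles on the three edges of a triangle sum to at least $3q-\nu\geq2\nu/7$, so $\tau\geq\nu/11$. Hence $\tr A_B^4\leq2q^4+\nu^3\leq2q^4+11\nu^2\tau$. We claim that $\tr A_{B'}^4\geq2q^4-O(\nu^2\tau)$. This gives \eqref{four} for large $C$, since $s\geq Cq^2\geq9C\nu^2/49$.

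The claim is trivial if $\tau>\nu^2/20000$. Otherwise delete an edge from each triangle, and then delete the vertices that have lost more than $\nu/100$ edges. There are at most $200\tau/\nu\leq\nu/100$ of these. What remains is triangle-free with minimum degree at least $3\nu/7-\nu/50>2\nu/5$, and so is bipartite. Thus $B'$ has a bipartition with at most $201\tau$ edges inside the two sides. The Rayleigh quotient of the corresponding $(\pm1)$-vector shows that the least eigenvalue $\psi$ of $A_{B'}$ satisfies $\psi+q\leq804\tau/\nu$. As $\psi^4\geq q^4-4q^3(\psi+q)$, the claim follows.
\end{proof}

A conjecture of Bagchi and Cheng \cite{BaC}, in the form recorded in \cite[Conjecture 1]{Cak}, names the $A$- and $D$-best RGD for $k=2$ and $\delta=v/2+1$. It has been checked by computer for $v\leq14$ \cite{JM,Cak}. We obtain it for all sufficiently large $v$, together with all its BIBD-extensions.

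\begin{corollary}
Let $v$ be even and sufficiently large, and let $\G$ be obtained from $K_{v/2-1,\,v/2+1}$ by adding a cycle through all vertices of the larger part. For every integer $x\geq0$, the design with $k=2$ and Laplacian matrix $L[x,\G]$ is $A$- and $D$-optimal among RGDs. It is $A$- and $D$-optimal among all designs once $x$ exceeds an absolute constant.
\end{corollary}

\begin{proof}
This is the second case of Corollary \ref{families}, with $n=v/2-1$ and $a=q=2$.
\end{proof}

\end{document}
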